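# A short proof of data reduction for weighted and outlier-resistant clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Clustering with weighted centers includes several outlier-resistant estimation problems as special cases. Feldman and Schulman [SODA'12] showed that, for fixed $k$ and bounded combinatorial dimension, it has core-sets of size $O(\varepsilon^{-2}\log^2 n)$ that can be built in linear time. Their proof combines a recursion on robust medians with the sampling framework of Feldman and Langberg [STOC'11].

We give a short, self-contained proof that uses neither. The geometry reduces to one pigeonhole argument about $2^{k+1}$ points, and the only concentration bound used is Hoeffding's inequality. The proof recovers the size, failure probability and worst-case running time of the theorem. It also removes one hypothesis and improves the factor $k^{O(k)}$ to $2^{O(k)}$.

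## 1 Introduction

### 1.1 Weighted clustering problems

We are given a set $P$ of $n$ points in a space $M$ with a loss function $D$. A query is a set $C\subseteq M\times[0,\infty)$ of $k$ weighted centers, and it assigns to a point $p$ the cost

$$f_C(p)=\min_{(c,w)\in C} w\cdot D(p,c).$$

An *$\varepsilon$-core-set* is a multiset $A$ of points of $P$, with positive weights $\nu$, such that for every query $C$,

$$\Big|\sum_{p\in P}f_C(p)-\sum_{p\in A}\nu(p)f_C(p)\Big|\le\varepsilon\sum_{p\in P}f_C(p). \tag{1}$$

The choice $D=\mathrm{dist}$ gives weighted $k$-median. The choice $D=\min\{h,\mathrm{dist}\}$, with unit weights, gives $k$-median with outliers.

Let $d$ be the combinatorial dimension of the problem (Definition 4.1), and let $t$ be the time needed to evaluate $D$. The main theorem of Feldman and Schulman [8, Theorem 4.3] concerns every problem $(M,D)$ that is *tractable* (Section 2). It produces a weighted set that satisfies (1) with probability at least $1-\delta$, has size

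$$\sigma=k^{O(k)}\varepsilon^{-2}(\log n)^2\big(d+\log(1/\delta)\big),$$

and is computed in time $ntk^{O(k)}+tk^{O(k)}\log(1/\delta)\log n+\sigma\log n$.

**Results, in brief:** Theorem 4.2 obtains these guarantees by a different algorithm, with $2^{O(k)}$ in place of $k^{O(k)}$. The proof has three steps.

1. Any $2^{k+1}$ points contain a *hub*: a point whose cost, under every query, is at most a constant times the cost of one of the others.
2. If a point is often the hub of a random tuple, then under every query a constant fraction of the data costs at least about as much as it does. The same holds for its nearest neighbors, which we remove as a *layer*.
3. After $O(\log n)$ such removals, few points remain. These points, together with a uniform sample of each layer, form a core-set.

| | Feldman–Schulman [8] | This paper |
|---|---|---|
| Assumptions on $D$ | symmetry, (2) and (3) | symmetry and (2) |
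| One layer requires | $k$ nested robust medians | the nearest neighbors of one point |
| Geometric argument | case analysis comparing sums across the nested sets | pigeonhole on $k+1$ points |
| Imported results | Lemma 9.6 and Theorems 6.9, 13.1 of [7] | Hoeffding's inequality |
| Dependence on $k$ | $k^{O(k)}$ | $2^{O(k)}$ |

Table 1: The two proofs. Both algorithms also use linear-time selection.

### 1.2 Literature

**Sampling.** The standard route to a core-set bounds the sensitivity of each point and then applies a general importance-sampling theorem [16, 7, 4]. We sample uniformly within the parts of a partition, as Chen [5] did for unweighted centers. We bound the error by integrating over level sets, as in [7, 3].

Finding a frequent hub is an instance of the biased coin problem of Grossman and Moshkovitz [10]; see also Gong and Sellke [9]. The rate in Lemma 3.4 is known from that work. We prove it directly for a knockout version of sequential halving [15].

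**Clustering.** Har-Peled [12] constructed core-sets for weighted $k$-median on the line. He also proved lower bounds that are logarithmic in $n$ and exponential in $k$. The general case is due to [8], from which we keep the plan of repeatedly removing a constant fraction of the points that has low sensitivity. Later work uses the sensitivity bound of [8] as a black box [18], or adapts its recursion on robust medians [14].

The closest alternative is due to Varadarajan and Xiao [19]; see also [20, Theorem 5]. They bound total sensitivity by peeling off core-sets for the *maximum* cost, such as those of [1, 11]. Those core-sets are Euclidean and their size is exponential in the dimension. The method also ends with the general sampling theorem.

Our proof shares their idea of passing from the maximum cost to the sum, and our splitting procedure is in the spirit of the recursions in [1, 11]. Extracting a deep point from a statement about small tuples is familiar from convex geometry [2, 6].

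## 2 Preliminaries

Throughout, $D:M\times M\to[0,\infty)$ is symmetric and satisfies, for a constant $\rho\ge1$ and all $p,q,c\in M$,

$$D(p,q)\le\rho\big(D(p,c)+D(c,q)\big). \tag{2}$$

A problem is called *tractable* in [8] if, in addition, $M$ is a metric space and, for a constant $\phi$,

$$D(p,c)-D(q,c)\le\phi D(p,q)+D(p,c)/4. \tag{3}$$

We use neither additional assumption, so our results cover all tractable problems.

Fix $k\ge1$ and a set $P\subseteq M$ of $n\ge2$ points. Let $F$ be the family of all functions $f_C$ with $|C|=k$. A center $(c,w)\in C$ *serves* $p$ if $f_C(p)=wD(p,c)$. Put

$$m=2^{k+1},\qquad \gamma=\frac1{6m^2},\qquad \lambda=9\rho^4 .$$

For $Q\subseteq P$, let $\mathbf{closest}(Q,a)$ consist of the $\lceil\gamma|Q|\rceil$ points $p\in Q$ with the least $D(a,p)$, with ties broken arbitrarily. Implied constants depend only on $\rho$. Drawing a uniform element of an array takes unit time.

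**Hoeffding's inequality** [13]. Let $Z$ be a sum of $h$ independent random variables, each confined to an interval of length 1. For $u\ge0$, each of the events $Z\ge\mathbb EZ+u$ and $Z\le\mathbb EZ-u$ has probability at most $e^{-2u^2/h}$.

## 3 Finding points of low sensitivity

### 3.1 Sensitivity bound from hubs

Algorithm 1 treats repeated points of a multiset as separate entries. It breaks all ties using a fixed order on $P$, so its output depends only on the multiset. It runs in time $2^{O(k)}t$.

---

**Algorithm 1:** `Hub`$(X)$

**Input:** A multiset $X$ of $m$ points of $P$.
**Output:** A point of $X$ that satisfies Lemma 3.1.

1. $X_0\leftarrow X$.
2. **for** $i=0$ **to** $k$:
   - Choose two entries of $X_i$ that maximize $D$.
   - Split $X_i$ into two cells, one containing each chosen entry. Every other entry joins the cell of the nearer of the two, as measured by $D$.
   - Let $X_{i+1}$ be the larger cell. Call its chosen entry $q_i'$, and call the other chosen entry $q_i$.
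3. **return** $q_k'$.

---

Since $|X_i|\ge2^{k+1-i}$, every iteration has two entries to choose. The following lemma is the only place where (2) or the form of $f_C$ is used.

**Lemma 3.1.** *Suppose that* `Hub`$(\{a,x_2,\dots,x_m\})=a$. *Then for every $p\in M$ and $f\in F$, some $x\in\{x_2,\dots,x_m\}$ satisfies*

$$D(a,x)<D(a,p)\qquad\text{or}\qquad f(p)\le\lambda f(x). \tag{4}$$

*Proof.* We have $q_i\in X_i\setminus X_{i+1}$ and $a=q_k'\in X_{k+1}$, so $q_0,\dots,q_k,a$ are distinct entries. In particular, $q_0,\dots,q_k$ occur among $x_2,\dots,x_m$.

Write $f=f_C$. As there are only $k$ centers, some $q_i$ and $q_j$ with $i<j$ are served by the same center $(c,w)$. Let $x$ be whichever of the two is farther from $c$. Then

$$D(a,x)\;\le\;D(q_i,q_i')\;\le\;2\rho D(q_i,q_j)\;\le\;4\rho^2D(x,c).$$

The first inequality holds because $a$ and $x$ are two entries of $X_i$. The second follows from (2), because $q_j\in X_{i+1}$ is either $q_i'$ or at least as near to $q_i'$ as to $q_i$. The third follows from (2) and the choice of $x$.

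If the first alternative in (4) fails, then (2) gives $D(p,x)\le2\rho D(a,x)\le8\rho^3D(x,c)$. Hence

$$f(p)\le wD(p,c)\le w\rho\big(D(p,x)+D(x,c)\big)\le9\rho^4\,wD(x,c)=\lambda f(x).\qquad\square$$

Let $Q\subseteq P$ be nonempty. To *test* a point $a\in Q$, draw $x_2,\dots,x_m$ independently and uniformly from $Q$. The test is *passed* if `Hub`$(\{a,x_2,\dots,x_m\})=a$. Let $\theta(a)$ be the probability of passing.

Among $m$ independent uniform points of $Q$, at least one is the hub, and each is equally likely to be. Therefore

$$\frac1{|Q|}\sum_{a\in Q}\theta(a)\ge\frac1m. \tag{5}$$

**Definition 3.2** (Layer). *A set $B\subseteq Q$ is a* layer *of $Q$ if, for every $p\in B$ and $f\in F$, at least $\gamma|Q|$ points $x\in Q$ satisfy $f(p)\le\lambda f(x)$.*

In particular, a point of a layer has sensitivity at most $\lambda/(\gamma|Q|)$: it never accounts for a larger share of the total cost.

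**Lemma 3.3.** *If $\theta(a)\ge1/(3m)$, then $\mathbf{closest}(Q,a)$ is a layer of $Q$.*

*Proof.* Fix $p\in\mathbf{closest}(Q,a)$ and $f\in F$. Fewer than $\gamma|Q|$ points $x\in Q$ satisfy the first alternative in (4). Let $\beta|Q|$ be the number that satisfy the second. By Lemma 3.1, a test of $a$ is passed only if it draws a point of one of these two kinds. A union bound gives $1/(3m)\le\theta(a)\le m(\gamma+\beta)$. Thus $\beta\ge1/(3m^2)-\gamma=\gamma$. $\square$

### 3.2 Finding a frequent hub

By (5), a point to which Lemma 3.3 applies always exists. We could find one by testing random candidates equally often, but the cost would be quadratic in $\log(1/\delta)$. A knockout tournament avoids this.

---

**Algorithm 2:** `Tournament`$(Q,L)$

**Input:** A nonempty set $Q\subseteq P$ and a number $L\ge3$.
**Output:** A point of $Q$ that satisfies Lemma 3.4.

1. Let $K=2^\ell$ be the least power of two with $K\ge9m^2L$, and let $N=9m^2K\ell$.
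2. Draw a list of $K$ *players* independently and uniformly from $Q$.
3. **for** $h=K,K/2,\dots,2$:
   - Test each of the $h$ remaining players $N/h$ times.
   - Pair them off in list order. From each pair keep the player who passed more tests in this round, or the first player in case of a tie.
4. **return** the remaining player.

---

**Lemma 3.4.** *Algorithm 2 runs in time $2^{O(k)}tL\ln^2L$. With probability at least $1-e^{-L}$, its output $a$ satisfies $\theta(a)\ge1/(3m)$.*

*Proof.* There are $N\ell=9m^2K\ell^2=2^{O(k)}L\ln^2L$ tests, which gives the time bound.

Let $\bar\theta$ be the average of $\theta$ over the $K$ players. By (5) and Hoeffding's inequality, $\bar\theta\ge2/(3m)$ except with probability at most $e^{-2K/(9m^2)}\le e^{-2L}$. Fix players for which this holds, and regard the tests of every player for every round as drawn in advance.

A *bracket* specifies the winner of each of the $K-1$ matches. Fix a bracket whose champion $a$ has $\theta(a)<1/(3m)$. Summing over its matches, define

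$$Z=\sum\big(\text{passes of the specified winner}-\text{passes of the specified loser}\big).$$

This is a sum of $N\ell$ independent variables, each with values in $\{0,1\}$ or in $\{-1,0\}$. The tournament can follow the bracket only if $Z\ge0$.

A round with $h$ players, winners $W$ and losers $W'$ contributes to $\mathbb EZ$ the amount

$$\frac Nh\Big(\sum_{W}\theta-\sum_{W'}\theta\Big)=N\Big(\operatorname*{avg}_{W}\theta-\operatorname*{avg}_{W\cup W'}\theta\Big).$$

These contributions telescope, so $\mathbb EZ=N(\theta(a)-\bar\theta)<-N/(3m)$. By Hoeffding's inequality, $\Pr[Z\ge0]\le e^{-2N/(9m^2\ell)}=e^{-2K}$. There are $2^{K-1}$ brackets, so the total failure probability is at most $e^{-2L}+2^Ke^{-2K}\le e^{-L}$. $\square$

## 4 Data reduction for tractable problems

**Definition 4.1** (Dimension, as in [8]). *The dimension $d=\dim(M,D,k)$ is the least integer such that every finite $S\subseteq M$ with $|S|\ge2$ has at most $|S|^d$ subsets of the form $\{p\in S: f(p)\le r\}$, where $f\in F$ and $r\ge0$.*

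We need this bound only for $S=P$. As in [8], the algorithm is given $d$.

---

**Algorithm 3:** `Layered-CoreSet`$(P,k,\varepsilon,\delta)$

**Input:** A set $P\subseteq M$ of $n\ge2$ points, an integer $k\ge1$, and $\varepsilon,\delta\in(0,1/10)$.
**Output:** A weighted multiset $(A,\nu)$ that satisfies Theorem 4.2.

1. $L\leftarrow\ln(2n/\delta)$; $\ \eta\leftarrow\gamma\varepsilon/\lambda$; $\ s\leftarrow\lceil(d\ln n+L)/\eta^2\rceil$; $\ Q\leftarrow P$; $\ A\leftarrow\emptyset$.
2. **while** $|Q|>L\ln^2L$:
   - $a\leftarrow$ `Tournament`$(Q,L)$ and $B\leftarrow\mathbf{closest}(Q,a)$.
   - Add to $A$ a total of $s$ independent uniform points of $B$, each with weight $|B|/s$.
   - $Q\leftarrow Q\setminus B$.
3. Add every point of $Q$ to $A$ with weight 1.
4. **return** $A$ and its weights $\nu$.

---

**Theorem 4.2.** *Let $D$ be symmetric and satisfy (2); in particular, $(M,D)$ may be any tractable problem. Let $P\subseteq M$ have $n\ge2$ points, and let $\varepsilon,\delta\in(0,1/10)$. The output $(A,\nu)$ of Algorithm 3 has the following properties.*

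*(i) In every run,*
$$|A|\le\frac{2^{O(k)}(\log n)^2}{\varepsilon^2}\big(\dim(M,D,k)+\log(1/\delta)\big).$$

*(ii) With probability at least $1-\delta$, inequality (1) holds simultaneously for all $C\subseteq M\times[0,\infty)$ with $|C|=k$.*

*(iii) In every run, the construction takes time $2^{O(k)}nt+O(|A|)$.*

By (i), the time in (iii) is within the first and last terms of the bound quoted in Section 1.1. The weights sum to $n$, so $\nu/n$ is a probability measure.

*Proof.* Suppose the loop runs $J$ times. Let $P=Q_1\supset\dots\supset Q_{J+1}$ be the successive values of $Q$, and let $B_j=Q_j\setminus Q_{j+1}$. Each $B_j$ is nonempty and $|Q_{j+1}|\le(1-\gamma)|Q_j|$. Hence

$$J\le\min\{n,\ 1+\gamma^{-1}\ln n\}\qquad\text{and}\qquad\sum_j|Q_j|\le n/\gamma. \tag{6}$$

***(i)*** Line 2 adds $Js\le2^{O(k)}\varepsilon^{-2}(\log n)\big(d\log n+\log(n/\delta)\big)$ points, which is within the stated bound.

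Line 3 adds at most $\min\{n,L\ln^2L\}$ points. This quantity is $O(L^2)$. It is also $O(L\log^2n)$, since either $L\le n$ or $n<L$. If $1/\delta\le n$, the first estimate is $O(\log^2n)$. Otherwise the second is $O(\log(1/\delta)\log^2n)$.

***(ii)*** For $R\subseteq P$, write $\nu(R)$ for the total weight of the entries of $A$ that lie in $R$. Call $R$ a *level set* if $R=\{p\in P:f(p)>r\}$ for some $f\in F$ and $r\ge0$. By Definition 4.1 there are at most $n^d$ level sets. We claim that with probability at least $1-\delta$, for every $j\le J$:

- (a) $B_j$ is a layer of $Q_j$;
- (b) $\big|\nu(R\cap B_j)-|R\cap B_j|\big|\le\eta|B_j|$ for every level set $R$.

Given $Q_j$, statement (a) fails with probability at most $e^{-L}$, by Lemmas 3.3 and 3.4. Given $B_j$, statement (b) fails with probability at most $2n^de^{-2s\eta^2}\le e^{-L}$, by Hoeffding's inequality and a union bound. There are at most $n$ iterations and $2ne^{-L}=\delta$, so the claim follows.

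Assume (a) and (b). Fix $f\in F$ and put $R_r=\{p\in P:f(p)>r\}$. We show that for all $r\ge0$,

$$\big|\nu(R_r)-|R_r|\big|\le\frac\varepsilon\lambda\,|R_{r/\lambda}|. \tag{7}$$

The points of $Q_{J+1}$ are counted exactly, so the left side is zero if $R_r$ meets no $B_j$. Otherwise let $B_i$ be the first layer that $R_r$ meets, and pick $p\in R_r\cap B_i$. By (b), the left side is at most

$$\eta\sum_{j\ge i}|B_j|\le\eta|Q_i|=\frac\varepsilon\lambda\,\gamma|Q_i|.$$

By (a), at least $\gamma|Q_i|$ points $x$ have $f(x)\ge f(p)/\lambda>r/\lambda$. So $\gamma|Q_i|\le|R_{r/\lambda}|$, which proves (7).

Finally, $\int_0^\infty|R_r|\,dr=\sum_{p\in P}f(p)$ and $\int_0^\infty\nu(R_r)\,dr=\sum_{p\in A}\nu(p)f(p)$. Integrating (7) gives

$$\Big|\sum_{p\in P}f(p)-\sum_{p\in A}\nu(p)f(p)\Big|\le\frac\varepsilon\lambda\int_0^\infty|R_{r/\lambda}|\,dr=\varepsilon\sum_{p\in P}f(p).$$

***(iii)*** In iteration $j$ we have $L\ln^2L<|Q_j|$, so the tournament takes time $2^{O(k)}t|Q_j|$ by Lemma 3.4. Linear-time selection finds $B_j$ in time $O(t|Q_j|)$. By (6) these costs sum to $2^{O(k)}nt$. Drawing and writing the output takes time $O(|A|)$. $\square$

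## 5 Applications

### 5.1 Weights, outliers and M-estimators

Let $(M,\mathrm{dist})$ be a metric space and let $D=g(\mathrm{dist})$, where $g\ge0$ is non-decreasing and $g(2x)\le\rho g(x)$ for all $x\ge0$. Then (2) holds, because

$$D(p,q)\le g\big(2\max\{\mathrm{dist}(p,c),\mathrm{dist}(c,q)\}\big)\le\rho\max\{D(p,c),D(c,q)\}.$$

This covers $g(x)=\min\{h,x^z\}$ for $h\in(0,\infty]$ and constant $z>0$, with $\rho=2^z$. Theorem 4.2 therefore also gives [8, Theorem 5.1]. The Huber and Tukey losses are non-decreasing concave functions of $x^2$ that vanish at 0, so they are covered with $\rho=4$.

### 5.2 Core-sets of logarithmic size

The second logarithm in the sample size comes from the union bound in (b). It can be removed with the following standard result [17], which was not needed above. For a set system of VC dimension at most $v$, where $v\ge1$, every finite nonempty set $B$ has an *$\eta$-approximation* of size $O(v/\eta^2)$. This is a multiset of points of $B$ in which every set of the system has the same density as in $B$, up to $\pm\eta$.

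**Corollary 5.1.** *If the level sets have VC dimension at most $v$, where $v\ge1$, then $P$ has an $\varepsilon$-core-set of size $2^{O(k)}v\,\varepsilon^{-2}\log n$.*

*Proof.* Run the loop of Algorithm 3 until $Q$ is empty, with two changes. Take $a$ to be a maximizer of $\theta$, so that (a) holds by (5) and Lemma 3.3. Replace the sample of $B$ by an $\eta$-approximation with equal weights summing to $|B|$, so that (b) holds. The derivation of (1) from (a) and (b) is unchanged, and by (6) the size is $O(Jv/\eta^2)=2^{O(k)}v\,\varepsilon^{-2}\log n$. $\square$

For fixed $k$, $v$ and $\varepsilon$, this matches the $\Omega(\log n)$ lower bound of [12] for weighted $k$-median.
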